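\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}
\usepackage{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\Crefname{assumption}{Assumption}{Assumptions}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pd}{\mathbb{P}}
\newcommand{\Qd}{\mathbb{Q}}
\newcommand{\Gauss}{\mathcal{N}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\Env}{\mathcal{E}}
\newcommand{\amb}{\mathbb{D}}
\newcommand{\Class}{\mathfrak{P}}
\newcommand{\Risk}{\mathfrak{R}}
\newcommand{\us}{\underline{\sigma}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\diag}{diag}

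\title{Guarded Distributionally Robust EKF:\\
Time-Uniform Certificates without Fourth Moments\\
for Smooth Detectable Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The residual-aware distributionally robust extended Kalman filter (DR-EKF) of Jang et al.\ has a certificate for its true mean-squared error (MSE). That certificate assumes bounds on the kurtosis of the unknown error and on the filter gains, and it can grow doubly exponentially in time. We remove both assumptions and obtain a certificate that is uniform in time. Our result applies to incrementally exponentially detectable systems with globally bounded, Lipschitz Jacobians, and to every noise law in stage-wise Wasserstein balls around uniformly nondegenerate Gaussians. We change the ambiguity radius and add a guard, which keeps the linearization point near a coarse auxiliary estimate. The guarded filter is also asymptotically minimax. Let $\sigma$ be the nominal noise level, $\theta$ the Wasserstein radius and $L$ the curvature. If the noises are independent and $\delta=\theta/\sigma+L\sigma\le1$, then at every time its worst-case MSE is within a factor $1+O(\delta\sqrt{\log(e/\delta)})$ of the optimum over all estimators. Its mean reported covariance is accurate to the same factor. A scalar example shows that, without the guard, the MSE can grow exponentially for every choice of radii.
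\end{abstract}

\section{Introduction}

A state estimator used for feedback must supply an estimate together with a reliable measure of its error. For nonlinear systems, both usually come from the extended Kalman filter (EKF). Its reported covariance ignores errors in the noise model and the Taylor residuals of the linearization, so it need not bound the true error.

Wasserstein distributionally robust estimation treats the first of these effects, and its theory is well developed for linear models~\cite{shafieezadeh,nguyen,kargin,adapted}. Jang, Lee, Hakobyan, Hovakimyan and Yang~\cite{jang} treat the second as well, by enlarging the ambiguity set until it contains the law of the noise plus the residual. Their main result~\cite[Theorem~1]{jang} certifies the enlarged radius and the prior and posterior mean-squared errors (MSEs) of the resulting DR-EKF. Their subsequent filter~\cite{wrap} has a minimax guarantee for each linearized update, but none for the nonlinear recursion.

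The certificate of~\cite{jang} has three limitations. First, it assumes a known kurtosis bound on the true estimation error, although a type-2 Wasserstein ball does not control fourth moments. Second, it assumes bounds on the gains, which depend on a radius that is computed from those bounds. Third, it often diverges. In the notation of~\cite{jang}, the bound on the root MSE satisfies
\begin{equation}\label{eq:old}
\bar V_t\ge \bar m_t\Bigl(\bar a_{t-1}\bar V_{t-1}+(\Tr\hat\Sigma_{w,t-1})^{1/2}+\tfrac12L_f\alpha_f\bar V_{t-1}^2\Bigr),
\end{equation}
where $\bar m_t\ge\|I-K_tC_t\|$ and $\bar a_t\ge\|A_t\|$. With fewer outputs than states, $C_t$ has a kernel and $\bar m_t\ge1$. If also $\bar a_t\ge1$, $L_f\alpha_f>0$ and the nominal noise is stationary, then $\bar V_t$ grows at least doubly exponentially, however accurate the filter is.

Existing stability results for the EKF do not fill this gap. The classical bounds are local and assume bounds on the Riccati matrix~\cite{reif}. The global time-uniform bounds of~\cite{delmoral,karvonen} concern Gaussian noise and linear measurements, and require contractive signal or error dynamics. Picard~\cite{picard} proved small-noise efficiency of the continuous-time EKF, and~\cite{njiasse} extends his error estimates to state-dependent noise. Both works assume that the noise law is known.

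We give a time-uniform certificate that holds over the entire ambiguity set. It requires globally bounded, Lipschitz Jacobians and incremental exponential detectability, both of which are properties of the model alone. The filter retains the semidefinite program (SDP) of~\cite{jang}, but projects its linearization points onto a ball around a coarse auxiliary estimate. The closest earlier design is the exogenous Kalman filter of Johansen and Fossen~\cite{xkf}, which always linearizes at the output of a stable observer. Here the auxiliary estimate need not become accurate as the noise vanishes, and for small noise it is rarely used. Under these assumptions, we prove the following.
\begin{itemize}
\item All three conclusions of~\cite[Theorem~1]{jang} hold for the guarded filter, uniformly in time and with explicit constants. No kurtosis, gain, independence or small-noise assumption is needed (\Cref{thm:main}).
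\item For independent noises, the mean SDP value equals the true MSE to leading order as the noise level and the relative radius tend to zero. In the same limit, the filter is minimax among all measurable estimators. The rates are uniform in time (\Cref{thm:minimax}).
\item The unguarded DR-EKF obeys the same MSE bounds outside an event of controlled probability (\Cref{cor:unguarded}). It admits no time-uniform MSE bound in general (\Cref{prop:example}).
\end{itemize}

\Cref{sec:prelim} fixes the setting, \Cref{sec:main} presents the filter and its guarantees, and \Cref{sec:example} analyzes the example. The proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|X\|_p=(\E\|X\|^p)^{1/p}$ for the $L^p$ norm, and $\Law(X)$ for the law of $X$. A pair $(u,v)$ of vectors is a stacked column, $D$ denotes the Jacobian, and $r_+=\max\{r,0\}$. The type-2 Wasserstein distance is $W_2$, and relative entropy is $\KL$.

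\subsection{Problem Setup}

The system is
\[
x_{t+1}=f(x_t,u_t)+w_t,\qquad y_t=h(x_t)+v_t,
\]
with $x_t\in\mathbb R^{n_x}$, $y_t\in\mathbb R^{n_y}$ and known deterministic inputs $u_t$. Let $Y_t=(y_0,\dots,y_t)$. As in~\cite{jang}, the noises are stacked as $\epsilon_0=(x_0,v_0)$ and $\epsilon_t=(w_{t-1},v_t)$, with nominal means $\hat\epsilon_0=(\hat x_0^-,\hat v_0)$ and $\hat\epsilon_t=(\hat w_{t-1},\hat v_t)$.

Put $\xi_t=(\xi_t^w,\xi_t^v)=\epsilon_t-\hat\epsilon_t$, and absorb the means into the model by setting $f_t=f(\cdot,u_t)+\hat w_t$, $h_t=h+\hat v_t$ and $f_{-1}\equiv\hat x_0^-$. Then, for every $t\ge0$,
\begin{equation}\label{eq:system}
x_t=f_{t-1}(x_{t-1})+\xi_t^w,\qquad y_t=h_t(x_t)+\xi_t^v.
\end{equation}
For a sequence $\chi=(\chi_s)_{s\ge0}$ in $\mathbb R^{n_x}$, define
\[
\Phi_s(\chi)=\bigl(\chi_s-f_{s-1}(\chi_{s-1}),\,-h_s(\chi_s)\bigr),
\]
so that \eqref{eq:system} reads $\Phi_s(x)+(0,y_s)=\xi_s$.

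\begin{assumption}[Derivative bounds]\label{ass:smooth}
There are $a>0$ and $L,\ell\ge0$ such that each $F\in\{f_t,h_t:t\ge0\}$ is differentiable and, for all $x,x'$,
\[
\|DF(x)\|\le a,\qquad \|DF(x)-DF(x')\|\le\omega(\|x-x'\|),\qquad\omega(r):=\min\{Lr,\ell\}.
\]
\end{assumption}

For bounded, $L$-Lipschitz Jacobians one can always take $\ell=2a$. Neither $L$ nor $\ell$ has to be small.

\begin{assumption}[Incremental exponential detectability]\label{ass:detect}
There are $\kappa\ge1$ and $\lambda\in(0,1)$ such that, for all sequences $\chi,\chi'$ and all $t\ge0$,
\[
\|\chi_t-\chi_t'\|\le\kappa\sum_{s=0}^t\lambda^{t-s}\|\Phi_s(\chi)-\Phi_s(\chi')\|.
\]
We set $g:=(1-\lambda)/(2\kappa)$.
\end{assumption}

This is the exponential form of time-discounted incremental input/output-to-state stability, a property that is necessary for robustly stable observers~\cite{knuefer1}. It allows unstable and partially observed systems. For example, it holds if $h(x)=Cx$ and $f(x)=Ax+F(Cx)$, with $(A,C)$ detectable and $F$ Lipschitz.

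\subsection{Wasserstein Ambiguity Sets and Minimax Risk}

The nominal law of $\epsilon_t$ is $\Gauss(\hat\epsilon_t,\hat\Omega_t)$, with independent process and measurement blocks. Throughout, there are constants $0<\us\le\sigma$ such that
\[
\hat\Omega_t\succeq\us^2I,\qquad\Tr\hat\Omega_t\le\sigma^2\qquad(t\ge0).
\]
Let $\amb_t(\theta)$ be the closed $W_2$-ball of radius $\theta\ge0$ around this law.

\begin{assumption}[Nominal radius]\label{ass:radius}
$\Law(\epsilon_t)\in\amb_t(\theta)$ for every $t\ge0$.
\end{assumption}

Let $\Class$ be the set of noise laws that satisfy \Cref{ass:radius} and make $x_0,w_0,v_0,w_1,v_1,\dots$ independent. This is the noise model of~\cite{jang}, with a common radius. Its minimax risk at time $t$ is
\[
\Risk_t:=\inf_{\psi}\ \sup_{\Pd\in\Class}\E_\Pd\|x_t-\psi(Y_t)\|^2,
\]
where $\psi$ ranges over all measurable maps. No linearization enters this definition.

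\section{Guarded Approach for Distributionally Robust EKF}\label{sec:main}

We first define the guard and show that the SDP gains stabilize the linear part of the error dynamics. We then bound the residuals using only the Wasserstein constraint. These steps give the certificate, after which we identify the leading term of the MSE.

\subsection{Guarded Linearization and Exact Error Dynamics}

We propagate pathwise bounds in place of moments. For a function $U$ of the noise sequence, write $U\in\Env(\beta)$ if there are finitely many constants $\beta_s\ge0$ with
\[
\sum_s\beta_s\le\beta\quad\text{and}\quad\|U\|\le\sum_s\beta_s\|\xi_s\|\quad\text{for every noise sequence}.
\]
If $U\in\Env(\beta)$, $U'\in\Env(\beta')$ and $c,c'\ge0$, then $c\|U\|+c'\|U'\|\in\Env(c\beta+c'\beta')$.

\begin{definition}[Anchor]
An $(R,b)$-anchor is a sequence of measurable estimates $z_t=z_t(Y_t)$ such that
$D_t:=(\|x_t-z_t\|-R/2)_+\in\Env(b)$ for every $t\ge0$.
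\end{definition}

An anchor may be wrong by $R/2$ even without noise. Any observer that is exponentially input-to-state stable with linear gain provides one. The next lemma adapts discounted moving horizon estimation~\cite{knuefer2}.

\begin{lemma}[Existence of anchors]\label{lem:anchor}
Under \Cref{ass:smooth,ass:detect}, an $(R,2/g)$-anchor exists for every $R>0$. It is obtained by minimizing a cost over a window of fixed length, to additive accuracy $R/(4\kappa)$.
\end{lemma}

The proof is in Appendix~\ref{app:anchor}. From now on, fix an $(R,b)$-anchor and let $\Pi_t$ be the projection onto the closed ball of radius $R$ around $z_t$. The filter linearizes at
\[
p_t^-=\Pi_t(\bar x_t^-),\qquad p_t=\Pi_t(\bar x_t),
\]
with Jacobians $C_t=Dh_t(p_t^-)$ and $A_t=Df_t(p_t)$. Starting from $\bar x_0^-=\hat x_0^-$, it computes
\begin{align}
\bar x_t&=\bar x_t^-+K_t\bigl(y_t-h_t(p_t^-)-C_t(\bar x_t^--p_t^-)\bigr),\label{eq:update}\\
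\bar x_{t+1}^-&=f_t(p_t)+A_t(\bar x_t-p_t).\label{eq:predict}
\end{align}
The guard is \emph{active} at time $t$ if $p_t^-\ne\bar x_t^-$ or $p_t\ne\bar x_t$. Replacing $\Pi_t$ by the identity gives the \emph{unguarded} recursion of~\cite{jang}.

Let $e_t^-=x_t-\bar x_t^-$ and $e_t=x_t-\bar x_t$, and define the residuals
\[
r_t^f=f_t(x_t)-f_t(p_t)-A_t(x_t-p_t),\qquad
r_t^h=h_t(x_t)-h_t(p_t^-)-C_t(x_t-p_t^-).
\]
Errors, residuals, matrices and bounds with index $-1$ are zero. Put $\Delta_t=(r_{t-1}^f,r_t^h)$, $F_t=(I-K_tC_t)A_{t-1}$ and $G_t=[\,I-K_tC_t\ \ {-K_t}\,]$. Substituting \eqref{eq:system} into \eqref{eq:update} and \eqref{eq:predict} gives
\begin{equation}\label{eq:error}
e_t^-=A_{t-1}e_{t-1}+\xi_t^w+r_{t-1}^f,\qquad e_t=F_te_{t-1}+G_t(\xi_t+\Delta_t).
\end{equation}
As in~\cite{jang}, the effective uncertainty is $\tilde\epsilon_t=\epsilon_t+\Delta_t$.

\subsection{Stage-wise SDP and Stability of Its Gain}

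For a candidate noise covariance $\Omega$ with blocks $\Omega^{ww},\Omega^{wv},\Omega^{vv}$, let
\begin{gather*}
\Sigma^-=A_{t-1}\Sigma_{t-1}A_{t-1}^\top+\Omega^{ww},\qquad T=\Sigma^-C_t^\top+\Omega^{wv},\\
S=C_t\Sigma^-C_t^\top+\Omega^{vv}+C_t\Omega^{wv}+(C_t\Omega^{wv})^\top.
\end{gather*}
Given a radius $\bar\theta$, the least-favorable covariance $\Omega_t$ solves
\begin{equation}\label{eq:sdp}
\max_\Omega\ \Tr(\Sigma^--TS^{-1}T^\top)\quad\text{s.t.}\quad
\Omega\succeq\lambda_{\min}(\hat\Omega_t)I,\quad W_2\bigl(\Gauss(0,\Omega),\Gauss(0,\hat\Omega_t)\bigr)\le\bar\theta.
\end{equation}
This is the SDP of~\cite[Proposition~1 and Remark~2]{jang} with its auxiliary variables eliminated. The objective is continuous and the feasible set is compact. We fix a measurable choice of maximizer and, at that maximizer, set
\[
K_t=TS^{-1},\qquad\Sigma_t=\Sigma^--TS^{-1}T^\top.
\]
For every unit vector $u$, the Wasserstein constraint gives $|(u^\top\Omega_tu)^{1/2}-(u^\top\hat\Omega_tu)^{1/2}|\le\bar\theta$. Hence
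\begin{equation}\label{eq:tube}
\us^2I\preceq\Omega_t\preceq(\sigma+\bar\theta)^2I,\qquad\|\Omega_t-\hat\Omega_t\|\le\bar\theta(2\sigma+\bar\theta).
\end{equation}

\begin{lemma}[Gain bounds and contraction]\label{lem:gain}
Suppose \Cref{ass:smooth,ass:detect} hold, $2LR\le g$ and $m\ge(\sigma+\bar\theta)/(g\us)$. Put $\rho=am/\sqrt{1+a^2m^2}$. Then, for every noise sequence and every $t\ge0$,
\[
0\prec\Sigma_t\preceq m^2\us^2I,\qquad\|G_t\|\le m.
\]
Moreover, $V_t:=\us\|\Sigma_t^{-1/2}e_t\|$ satisfies
\begin{equation}\label{eq:contract}
\|e_t\|\le mV_t,\qquad V_t\le\rho V_{t-1}+\|\xi_t+\Delta_t\|.
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:gain}. The gain bounds of~\cite[Assumption~4]{jang} thus follow from detectability. The weighted norm $V_t$ is the usual Lyapunov function for the EKF~\cite{reif}, and $F_t$ contracts in it even when $\|F_t\|\ge1$.

\subsection{Bounding the Residuals without Fourth Moments}

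Let $\phi(r)=\int_0^r\omega(s)\,ds$. This function is convex, nondecreasing, $\ell$-Lipschitz and at most $Lr^2/2$. Together with the integral form of Taylor's theorem, these properties give
\begin{equation}\label{eq:huber}
\|r_t^f\|\le\phi(\|x_t-p_t\|),\quad\|r_t^h\|\le\phi(\|x_t-p_t^-\|),\quad
\phi(r+r')\le\tfrac L2r^2+\ell r'\quad(r,r'\ge0).
\end{equation}
Under \Cref{ass:radius}, each noise vector is a Gaussian plus a displacement of $L^2$ norm at most $\theta$. The last inequality in \eqref{eq:huber} lets us square only the Gaussian part.

\begin{lemma}[Residual radius]\label{lem:residual}
Suppose \Cref{ass:radius} holds, and let $U\in\Env(\beta)$ with $\beta>0$. Then $\|U\|_2\le\beta(\sigma+\theta)$,
\[
\bigl\|\phi(\|U\|)\bigr\|_2\le\eta(\beta):=\tfrac{\sqrt3}{2}L\beta^2\sigma^2+\ell\beta\theta,
\]
and $\Pd(\|U\|>r)\le\sqrt2\,e^{-r^2/(16\beta^2\sigma^2)}+4\beta^2\theta^2/r^2$ for every $r>0$.
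\end{lemma}

The proof is in Appendix~\ref{app:residual}. This lemma takes the place of the kurtosis condition~\cite[Assumption~2]{jang}.

\subsection{Computable Effective Radius and Time-Uniform Certificate}

Define the following constants, in this order:
\begin{equation}\label{eq:constants}
\begin{gathered}
\mu=4+6\ell b,\qquad m=\frac{\mu(\sigma+\theta)}{g\us},\qquad\rho=\frac{am}{\sqrt{1+a^2m^2}},\\
b_*=\frac{(a+2)\mu m}{1-\rho}+1+(1+\ell)b.
\end{gathered}
\end{equation}
The guard radius $R>0$ and the effective radius $\bar\theta$ are required to satisfy
\begin{equation}\label{eq:design}
LR\le\frac{1-\rho}{2(a+2)m},\qquad
\bar\theta=\theta+\min\bigl\{(\mu-1)(\sigma+\theta),\ \sqrt2\,\eta(b_*)\bigr\}.
\end{equation}
These requirements can always be met, because \Cref{lem:anchor} gives $b=2/g$ for every $R$. The bound on $R$ depends on the noise only through $(\sigma+\theta)/\us$, so it stays fixed when $\sigma$, $\us$ and $\theta$ are scaled down together. Algorithm~\ref{alg:filter} summarizes the filter.

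\begin{algorithm}[t]
\DontPrintSemicolon
\caption{Guarded DR-EKF}\label{alg:filter}
\KwIn{nominal model, $\theta$, an $(R,b)$-anchor and a radius $\bar\theta$ satisfying \eqref{eq:design}}
Set $\bar x_0^-\leftarrow\hat x_0^-$, $A_{-1}\leftarrow0$, $\Sigma_{-1}\leftarrow0$\;
\For{$t=0,1,\dots$}{
Read $y_t$ and compute $z_t$\;
Set $p_t^-\leftarrow\Pi_t(\bar x_t^-)$ and $C_t\leftarrow Dh_t(p_t^-)$\;
Solve \eqref{eq:sdp} for $K_t$ and $\Sigma_t$, and compute $\bar x_t$ by \eqref{eq:update}\;
Set $p_t\leftarrow\Pi_t(\bar x_t)$ and $A_t\leftarrow Df_t(p_t)$, and compute $\bar x_{t+1}^-$ by \eqref{eq:predict}\;
}
\end{algorithm}

The certificate is the linear recursion
\begin{equation}\label{eq:certificate}
\bar V_{-1}=0,\qquad\gamma_t=a\bar V_{t-1}+\sigma+\bar\theta,\qquad\bar V_t=\rho\bar V_{t-1}+m(\sigma+\bar\theta).
\end{equation}

\begin{theorem}[Time-uniform true MSE certificate]\label{thm:main}
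Suppose \Cref{ass:smooth,ass:detect,ass:radius} hold, with arbitrary dependence among the noises. Then Algorithm~\ref{alg:filter} satisfies the following for every $t\ge0$.
\begin{enumerate}
\item[(i)] \emph{(Marginal feasibility)} $\Law(\tilde\epsilon_t)\in\amb_t(\bar\theta)$.
\item[(ii)] \emph{(Prior MSE)} $\E\|e_t^-\|^2\le\gamma_t^2$.
\item[(iii)] \emph{(Posterior MSE)} $\E\|e_t\|^2\le\bar V_t^2$, and
\[
\sup_{t\ge0}\bar V_t\le\frac{\mu m}{1-\rho}\,(\sigma+\theta).
\]
\item[(iv)] \emph{(Guard activation)} The guard is active at time $t$ with probability at most
\[
\pi_R:=\sqrt2\,e^{-R^2/(64b_*^2\sigma^2)}+16b_*^2\theta^2/R^2.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. The guarded and unguarded filters agree until the first activation. A union bound therefore gives a guarantee for the unguarded filter, which does not need to compute an anchor.

\begin{corollary}[Unguarded DR-EKF]\label{cor:unguarded}
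Under the assumptions of \Cref{thm:main}, run the unguarded filter with radius $\bar\theta$. For every $t$ there is an event $\mathcal A_t$ with $\Pd(\mathcal A_t)\ge1-(t+1)\pi_R$ such that its errors satisfy $\E[\|e_t^-\|^2\mathbf 1_{\mathcal A_t}]\le\gamma_t^2$ and $\E[\|e_t\|^2\mathbf 1_{\mathcal A_t}]\le\bar V_t^2$.
\end{corollary}

\begin{remark}[Without detectability]\label{rem:nodetect}
\Cref{lem:residual} also removes the kurtosis condition for the unguarded filter. Suppose \Cref{ass:smooth,ass:radius} hold and, as in~\cite{jang}, the gains are bounded, say $\|K_t\|\le\bar k$. Since $f_t$ and $h_t$ are $a$-Lipschitz, we have $e_t^-\in\Env(b_t^-)$ and $e_t\in\Env(b_t)$, where
\[
b_{-1}=0,\qquad b_t^-=ab_{t-1}+1,\qquad b_t=(1+a\bar k)b_t^-+\bar k.
\]
Hence $\Law(\tilde\epsilon_t)\in\amb_t(\theta+\eta(b_{t-1})+\eta(b_t^-))$, $\|e_t^-\|_2\le b_t^-(\sigma+\theta)$ and $\|e_t\|_2\le b_t(\sigma+\theta)$. These bounds grow at most exponentially. \Cref{prop:example} shows that exponential growth can occur.
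\end{remark}

\subsection{Calibration and Minimax Optimality}

We begin with a lower bound for all estimators, which is a van Trees inequality~\cite{gill}.

\begin{lemma}[Minimax lower bound]\label{lem:lower}
Under \Cref{ass:smooth}, for every $t\ge0$,
\[
\Risk_t\ge\frac{n_x}{1+a^2}\,\frac{\us^2}{\sigma^2}\,(\sigma+\theta)^2.
\]
\end{lemma}

The proof is in Appendix~\ref{app:lower}.

\begin{remark}[Optimal order]
For fixed model constants and fixed $\sigma/\us$, the certificate has the optimal order $(\sigma+\theta)^2$ whenever $\theta\le\sigma$. If $\theta>\sigma$, run the filter with nominal covariances $(1+\theta/\sigma)^2\hat\Omega_t$ and nominal radius $2\theta$. The new balls contain the old ones, and the new value of $(\sigma+\theta)/\us$ is at most $3\sigma/\us$. The certificate then has the optimal order again.
\end{remark}

The constant in \Cref{thm:main} is conservative. The next theorem identifies the leading term of the true MSE and shows that no estimator has a smaller one in the worst case. Put
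\[
\delta:=\frac\theta\sigma+L\sigma,\qquad\delta_*:=\delta+\frac\theta\sigma\sqrt{\log(e/\delta)}.
\]

\begin{theorem}[Calibration and asymptotic minimax optimality]\label{thm:minimax}
Suppose \Cref{ass:smooth,ass:detect} hold and $0<\delta\le1$. There is a constant $c$, depending only on $n_x,n_y,a,\ell,\kappa,\lambda,b$ and $\sigma/\us$, such that Algorithm~\ref{alg:filter} satisfies the following for every $t\ge0$.
\begin{enumerate}
\item[(i)] \emph{(Calibration)} For every $\Pd\in\Class$,
\[
(1-c\delta_*)\,\E_\Pd[\Sigma_t]\preceq\E_\Pd[e_te_t^\top]\preceq(1+c\delta_*)\,\E_\Pd[\Sigma_t].
\]
\item[(ii)] \emph{(Minimax optimality)}
\[
\Risk_t\le\sup_{\Pd\in\Class}\E_\Pd\|e_t\|^2\le(1+c\delta_*)\,\Risk_t.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:minimax}. Since $\Tr\Sigma_t$ is the value of \eqref{eq:sdp}, part~(i) relates the SDP value to the true nonlinear MSE.

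The main difficulty is that trajectories driven by the true and the nominal noise can separate exponentially fast, so a direct coupling does not give a uniform bound. We instead construct a path that stays close to the true one and whose recent noise is Gaussian with a small predictable shift. This converts the Wasserstein constraint into a relative entropy bound, in the manner of the shifted processes of Altschuler and Chewi~\cite{altschuler}. Integration by parts, a tool of small-noise filtering theory~\cite{picard}, then compares the filter with the conditional mean.

\section{Analytical Example}\label{sec:example}

We now show that no choice of radii can replace the guard. Let $n_x=n_y=1$, and let $h$ be smooth and odd, with $0\le h'\le1$, $h=0$ on $[-1,1]$ and $h'=1$ on $[2,\infty)$. Consider
\begin{equation}\label{eq:example}
x_{t+1}=2h(x_t)+w_t,\qquad y_t=h(x_t)+v_t,
\end{equation}
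with zero nominal means and $\hat\Omega_t=(\sigma^2/2)I$. \Cref{ass:smooth} holds with $a=\ell=2$ and $L=2\sup|h''|$. \Cref{ass:detect} holds with $\kappa=4$ and $\lambda=1/2$, because
\[
|\chi_t-\chi_t'|\le\|\Phi_t(\chi)-\Phi_t(\chi')\|+2\|\Phi_{t-1}(\chi)-\Phi_{t-1}(\chi')\|,
\]
with the last term absent at $t=0$. The estimates $z_0=0$ and $z_t=2y_{t-1}$ form an $(R,3)$-anchor for every $R$. Thus both theorems apply to the guarded filter.

\begin{proposition}[Failure without the guard]\label{prop:example}
For \eqref{eq:example}, the unguarded DR-EKF with any sequence of radii has $K_t=0$ and $\bar x_t=0$ for all $t$. Moreover:
\begin{enumerate}
\item[(i)] Under the nominal Gaussian law, $\E[e_t^2]\ge4^t\,\E[(x_0-4)_+^2]>0$.
\item[(ii)] $\sup_{\Pd\in\Class}\E_\Pd[e_t^2]\ge4^t\theta^2$.
\item[(iii)] If $\theta\le6$, some $\Pd\in\Class$ satisfies $\Pd(|e_t|\ge6)\ge\frac12(1-e^{-t\theta^2/36})$ for all $t$.
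\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:example}. For small $\theta$ proportional to $\sigma$, \Cref{cor:unguarded} covers horizons of order $\theta^{-2}$. Part~(iii) shows that this order is sharp.

The example also shows how restrictive the kurtosis condition is. The gain assumption of~\cite{jang} holds here with $\bar a_t=\bar k_t=0$ and $\bar m_t=1$, and the certificate of~\cite{jang} becomes
\[
\bar V_t=\sigma/\sqrt2+\theta+\tfrac12L\alpha_f\bar V_{t-1}^2.
\]
It stays below $2(\sigma+\theta)$ when $2L\alpha_f(\sigma+\theta)\le1$, whereas the true MSE diverges by part~(i). Hence \cite[Assumption~2]{jang} fails for every such $\alpha_f$, even when the noise is exactly the nominal Gaussian.

\section{Conclusions}

For incrementally exponentially detectable systems with bounded, Lipschitz Jacobians, a guard on the linearization point gives the residual-aware DR-EKF a time-uniform MSE certificate over the whole ambiguity set. Kurtosis and gain assumptions are no longer needed. For independent noises, the filter is asymptotically calibrated and minimax as $\theta/\sigma+L\sigma\to0$.

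Some restrictions remain. The model assumptions are global, which excludes singular sensors such as the range and bearing measurements in~\cite{jang}. The general anchor requires a nonconvex search when no simpler observer is available. Finally, \Cref{thm:minimax} does not quantify the advantage of the least-favorable covariance over the nominal one, since that effect lies within its error term.

\appendix

\section{Proof of \Cref{lem:anchor}}\label{app:anchor}

\begin{proof}
Choose $n_0\ge1$ with $2\kappa a\lambda^{n_0-1}\le1/2$. At time $t$, put $k=\max\{t-n_0,-1\}$ and define
\[
\mathcal J(\chi_{k+1},\dots,\chi_t)=\sum_{s=k+1}^t\lambda^{t-s}\|\Phi_s(\chi)+(0,y_s)\|,
\]
where $\chi_k:=z_k$ if $k\ge0$. Let $\chi^*$ be the first point of a fixed dense sequence whose cost is within $R/(4\kappa)$ of $\inf\mathcal J$, and set $z_t=\chi_t^*$. Since $\mathcal J$ is continuous, this choice exists and is measurable.

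Write $E_s=\|x_s-z_s\|$, $E_{-1}=0$ and $\Xi=\sum_{s=k+1}^t\lambda^{t-s}\|\xi_s\|$. Replacing $z_k$ by $x_k$ changes any cost by at most $a\lambda^{n_0-1}E_k$. Comparison with the true path therefore gives
\[
\mathcal J(\chi^*)\le\Xi+a\lambda^{n_0-1}E_k+R/(4\kappa).
\]
Apply \Cref{ass:detect} to $x$ and to the path that equals $x$ up to time $k$ and $\chi^*$ afterwards. The triangle inequality yields
\[
E_t\le\kappa\bigl(\Xi+\mathcal J(\chi^*)+a\lambda^{n_0-1}E_k\bigr)\le2\kappa\Xi+R/4+E_k/2.
\]
Thus $D_t\le2\kappa\Xi+D_k/2$. Since $2\kappa\Xi\in\Env(1/g)$, induction gives $D_t\in\Env(2/g)$.
\end{proof}

\section{Proof of \Cref{lem:gain}}\label{app:gain}

\begin{proof}
Fix $t$ and a noise sequence. Define a block matrix $H$, acting on $\chi=(\chi_0,\dots,\chi_t)$, by
\begin{equation}\label{eq:H}
(H\chi)_s=(\chi_s-A_{s-1}\chi_{s-1},\,-C_s\chi_s),\qquad0\le s\le t.
\end{equation}
For a path $z$, let $H[z]$ be the Jacobian of $(\Phi_0,\dots,\Phi_t)$ at $z$. It has the form \eqref{eq:H}, with blocks $Df_s(z_s)$ and $Dh_s(z_s)$.

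\emph{Coercivity.} Apply \Cref{ass:detect} to $z$ and $z+\tau\chi$, divide by $\tau$, and let $\tau\downarrow0$. This gives $\|\chi_s\|\le\kappa\sum_{j\le s}\lambda^{s-j}\|(H[z]\chi)_j\|$. By Young's convolution inequality,
\begin{equation}\label{eq:coercive}
\|H[z]\chi\|\ge2g\|\chi\|\qquad\text{for every path }z.
\end{equation}
For the anchor path, $\|H-H[z]\|\le2LR\le g$. Hence $\|H\chi\|\ge g\|\chi\|$.

\emph{Batch form.} Put $\Omega=\diag(\Omega_0,\dots,\Omega_t)$ and
\begin{equation}\label{eq:batchdef}
J=H^\top\Omega^{-1},\qquad M=JH,\qquad\Gamma=M^{-1},\qquad B=\Gamma J.
\end{equation}
We claim that
\begin{equation}\label{eq:batch}
\Sigma_t=\Gamma_{tt}=F_t\Sigma_{t-1}F_t^\top+G_t\Omega_tG_t^\top,\qquad e_t=\sum_{s=0}^tB_{ts}(\xi_s+\Delta_s).
\end{equation}
To see this, freeze all the matrices and consider the auxiliary linear model
\[
\chi_s=A_{s-1}\chi_{s-1}+n_s^w,\qquad\upsilon_s=C_s\chi_s+n_s^v,
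\]
with independent $n_s\sim\Gauss(0,\Omega_s)$. Since $n_s=(H\chi)_s+(0,\upsilon_s)$, completing the square shows that $\chi$ has conditional covariance $\Gamma$ given $\upsilon$, and that $\chi-\E[\chi\mid\upsilon]=Bn$. On the other hand, $K_s$ and $\Sigma_s$ are the Kalman gains and covariances of this model. Its Kalman error obeys the second recursion in \eqref{eq:error}, with $n_s$ in place of $\xi_s+\Delta_s$. This proves the covariance identities. The two expressions for the error at time $t$ are linear in $n$ and agree almost surely. As $n$ is nondegenerate, they agree for every input, which proves \eqref{eq:batch}.

\emph{Bounds.} By \eqref{eq:tube}, $M\succeq g^2(\sigma+\bar\theta)^{-2}I$. Hence $0\prec\Sigma_t\preceq m^2\us^2I$ and $\|e_t\|\le mV_t$. By \eqref{eq:batch}, $\us^2G_tG_t^\top\preceq\Sigma_t$, so $\|G_t\|\le m$ and $\|\Sigma_t^{-1/2}G_t\|\le1/\us$. For $t\ge1$,
\[
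F_t\Sigma_{t-1}F_t^\top=G_t\diag(A_{t-1}\Sigma_{t-1}A_{t-1}^\top,0)G_t^\top\preceq a^2m^2\,G_t\Omega_tG_t^\top.
\]
With \eqref{eq:batch}, this gives $F_t\Sigma_{t-1}F_t^\top\preceq\rho^2\Sigma_t$, that is, $\|\Sigma_t^{-1/2}F_t\Sigma_{t-1}^{1/2}\|\le\rho$. Now \eqref{eq:contract} follows from \eqref{eq:error} and $F_0=0$.
\end{proof}

\section{Proof of \Cref{lem:residual}}\label{app:residual}

\begin{proof}
Enlarge the probability space. Using an optimal coupling and a fresh independent random seed at each stage, write
\begin{equation}\label{eq:coupling}
\xi_s=\zeta_s+d_s,\qquad\zeta_s\sim\Gauss(0,\hat\Omega_s),\qquad\|d_s\|_2\le\theta.
\end{equation}
If the $\xi_s$ are independent, then so are the pairs $(\zeta_s,d_s)$, but this is not needed here. Since $\Tr\hat\Omega_s\le\sigma^2$, we have $\E\|\zeta_s\|^2\le\sigma^2$, $\E\|\zeta_s\|^4\le3\sigma^4$ and
\begin{equation}\label{eq:expmoment}
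\E\,e^{\|\zeta_s\|^2/(4\sigma^2)}=\det\bigl(I-\hat\Omega_s/(2\sigma^2)\bigr)^{-1/2}\le\sqrt2.
\end{equation}
Now $\|U\|\le U'+U''$, where $U'=\sum_s\beta_s\|\zeta_s\|$ and $U''=\sum_s\beta_s\|d_s\|$. By Minkowski's inequality,
\[
\|U'\|_2\le\beta\sigma,\qquad\|U'\|_4^2\le\sqrt3\,\beta^2\sigma^2,\qquad\|U''\|_2\le\beta\theta.
\]
The first claim follows. So does the second, since $\phi(\|U\|)\le\frac L2(U')^2+\ell U''$ by \eqref{eq:huber}. Jensen's inequality and \eqref{eq:expmoment} give $\E\exp((U')^2/(4\beta^2\sigma^2))\le\sqrt2$. Markov's inequality for the events $\{U'>r/2\}$ and $\{U''>r/2\}$ proves the last claim.
\end{proof}

\section{Proof of \Cref{thm:main}}\label{app:main}

\begin{proof}
By \eqref{eq:design}, $\sigma+\bar\theta\le\mu(\sigma+\theta)=mg\us$. Also $m\ge4/g$, so $2LR\le g\le1$. Thus \Cref{lem:gain} applies with the constants \eqref{eq:constants}.

\emph{Pathwise bounds.} The map $\Pi_t$ is nonexpansive, its range has diameter $2R$, and $\|x_t-\Pi_t(x_t)\|\le D_t$. Therefore
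\begin{equation}\label{eq:proj}
\|x_t-p_t\|\le D_t+\min\{\|e_t\|,2R\},\qquad\|x_t-p_t^-\|\le D_t+\min\{\|e_t^-\|,2R\}.
\end{equation}
Since $\min\{r,2R\}^2\le2Rr$, the bounds \eqref{eq:huber} give
\[
\|r_{t-1}^f\|\le LR\|e_{t-1}\|+\ell D_{t-1},\qquad\|r_t^h\|\le LR\|e_t^-\|+\ell D_t.
\]
By \eqref{eq:error} and $LR\le1$,
\begin{equation}\label{eq:priorpath}
\|e_t^-\|\le(a+1)\|e_{t-1}\|+\|\xi_t\|+\ell D_{t-1}.
\end{equation}
Add the two residual bounds, and use \eqref{eq:priorpath}, \eqref{eq:contract} and \eqref{eq:design}:
\begin{align}
\|\Delta_t\|&\le LR(a+2)\|e_{t-1}\|+\|\xi_t\|+2\ell D_{t-1}+\ell D_t\notag\\
&\le\tfrac{1-\rho}{2}V_{t-1}+\|\xi_t\|+2\ell D_{t-1}+\ell D_t.\label{eq:smallgain}
\end{align}

We show by induction that $V_t\in\Env(\mu/(1-\rho))$, starting from $V_{-1}=0$. If this holds at time $t-1$, then \eqref{eq:smallgain} gives
\[
\Delta_t\in\Env(\mu/2+1+3\ell b)=\Env(\mu-1).
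\]
By \eqref{eq:contract}, $V_t\in\Env(\rho\mu/(1-\rho)+\mu)=\Env(\mu/(1-\rho))$, which completes the induction. Consequently $e_t\in\Env(\mu m/(1-\rho))$, and \eqref{eq:priorpath} yields
\begin{equation}\label{eq:U}
U_t:=D_t+\|e_t\|+\|e_t^-\|\in\Env(b_*).
\end{equation}

\emph{Part (i).} By \eqref{eq:huber} and \eqref{eq:proj}, $\|\Delta_t\|^2\le\phi(U_{t-1})^2+\phi(U_t)^2$. Applying \Cref{lem:residual} to $\Delta_t\in\Env(\mu-1)$ and to \eqref{eq:U}, we obtain
\begin{equation}\label{eq:Delta}
\|\Delta_t\|_2\le\min\bigl\{(\mu-1)(\sigma+\theta),\sqrt2\,\eta(b_*)\bigr\}=\bar\theta-\theta.
\end{equation}
Since $W_2(\Law(\tilde\epsilon_t),\Law(\epsilon_t))\le\|\Delta_t\|_2$, the triangle inequality proves (i).

\emph{Parts (ii) and (iii).} By \eqref{eq:Delta}, $\|\xi_t+\Delta_t\|_2\le\sigma+\bar\theta$. Taking $L^2$ norms in \eqref{eq:contract} and comparing with \eqref{eq:certificate} gives
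\[
\|e_t\|_2\le m\|V_t\|_2\le\bar V_t\le\frac{m(\sigma+\bar\theta)}{1-\rho}\le\frac{\mu m(\sigma+\theta)}{1-\rho}.
\]
By \eqref{eq:error}, $\|e_t^-\|_2\le a\bar V_{t-1}+\sigma+\bar\theta=\gamma_t$.

\emph{Part (iv).} Both $\|\bar x_t-z_t\|$ and $\|\bar x_t^--z_t\|$ are at most $R/2+U_t$. An active guard therefore implies $U_t>R/2$, and the tail bound of \Cref{lem:residual} applies.
\end{proof}

\section{Proof of \Cref{lem:lower}}\label{app:lower}

We first derive an identity that is also used in Appendix~\ref{app:minimax}. Let $-1\le k<t$ and $\mathcal I=\{k+1,\dots,t\}$. Suppose the $\xi_s$ are independent and square integrable, and that $\xi_s\sim\Gauss(0,\Omega_s^\circ)$ with $\Omega_s^\circ\succ0$ for $s\in\mathcal I$. Let $\mathcal H$ be generated by $Y_t$ and $(\xi_s)_{s\le k}$.

Given $(\xi_s)_{s\le k}$, the map $(\xi_s)_{s\in\mathcal I}\mapsto(x_s,y_s)_{s\in\mathcal I}$ is a Lipschitz bijection whose Jacobian is triangular with unit diagonal. The conditional density of $(x_s)_{s\in\mathcal I}$ given $\mathcal H$ is therefore proportional to $e^{-\Psi}$, where
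\[
\Psi=\frac12\sum_{s\in\mathcal I}\bigl\|(\Omega_s^\circ)^{-1/2}\bigl(\Phi_s(x)+(0,y_s)\bigr)\bigr\|^2.
\]
The function $\Psi$ is continuously differentiable and grows at least quadratically, and its gradient grows at most linearly. We may thus integrate by parts. With $Z_j=\nabla_{x_j}\Psi$,
\begin{equation}\label{eq:score}
\E[Z_j\mid\mathcal H]=0,\qquad\E[Z_jx_t^\top\mid\mathcal H]=\mathbf 1_{\{j=t\}}I,\qquad j\in\mathcal I.
\end{equation}

\begin{proof}[Proof of \Cref{lem:lower}]
Take independent $\xi_s\sim\Gauss(0,\Omega_s^\circ)$ with $\Omega_s^\circ=(1+\theta/\sigma)^2\hat\Omega_s$. Scaling a nominal Gaussian vector shows that this law belongs to $\Class$. Write $\Omega_t^\circ=\diag(P_w,P_v)$ and take $\mathcal I=\{t\}$. Then
\[
Z_t=P_w^{-1}\xi_t^w-Dh_t(x_t)^\top P_v^{-1}\xi_t^v.
\]
Since $\xi_t^v$ is centered and independent of $(x_t,\xi_t^w)$,
\[
\E\|Z_t\|^2\le\frac{n_x(1+a^2)}{\us^2(1+\theta/\sigma)^2}.
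\]
For every $\psi$ with finite risk, \eqref{eq:score} gives $\E[Z_t^\top(x_t-\psi(Y_t))]=n_x$. The Cauchy--Schwarz inequality proves the claim.
\end{proof}

\section{Proof of \Cref{thm:minimax}}\label{app:minimax}

Fix $t$. All block indices below lie in $\{0,\dots,t\}$. The symbols $\lesssim$ and $O(\cdot)$ hide constants that depend only on the parameters listed in the theorem. Since $\theta\le\sigma$, we have $m,(1-\rho)^{-1},b_*\lesssim1$. Hence \eqref{eq:design}, \eqref{eq:Delta} and \Cref{lem:residual} give, under every law in $\Class$,
\begin{equation}\label{eq:sizes}
\bar\theta+\|\Delta_s\|_2+\|\phi(U_s)\|_2+\bigl\|\phi(\|\xi_s\|)\bigr\|_2\lesssim\sigma\delta,\qquad\|e_s\|_2+\|\xi_s\|_2\lesssim\sigma.
\end{equation}

Call a pair $(H,\Omega)$ \emph{regular} if $H$ has the form \eqref{eq:H}, $\Omega$ is block diagonal, and
\[
\|A_s\|,\|C_s\|\le a,\qquad H^\top H\succeq g^2I,\qquad\us^2I\preceq\Omega\preceq(2\mu\sigma)^2I.
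\]
The pair of the filter is regular by Appendix~\ref{app:gain} and \eqref{eq:tube}. By \eqref{eq:coercive}, so is $(H[\chi],\hat\Omega)$ for every path $\chi$, where $\hat\Omega=\diag(\hat\Omega_0,\dots,\hat\Omega_t)$.

For a regular pair, define $J,M,\Gamma,B$ by \eqref{eq:batchdef}. The matrix $M$ is block tridiagonal, with spectrum between $\lambda_-=g^2/(2\mu\sigma)^2$ and $\lambda_+=(1+2a)^2/\us^2$. Put $q=1-\lambda_-/\lambda_+\in[1/2,1)$. In the series
\[
\Gamma=\lambda_+^{-1}\sum_{n\ge0}(I-M/\lambda_+)^n,
\]
the $n$th power has norm at most $q^n$ and block bandwidth at most $n$. This gives the standard decay estimates for banded matrices (cf.~\cite{demko}):
\begin{equation}\label{eq:decay}
\|\Gamma_{ij}\|\lesssim\sigma^2q^{|i-j|},\qquad\|B_{ij}\|\lesssim q^{|i-j|}.
\end{equation}

\begin{lemma}[Perturbation]\label{lem:perturb}
Let the noise law belong to $\Class$. Let $(H,\Omega)$ and $(H',\Omega')$ be random regular pairs such that, for all $s$,
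\[
\|\Omega_s-\Omega_s'\|\lesssim\sigma^2\delta,\qquad\|A_s-A_s'\|,\|C_s-C_s'\|\le\omega(X_s),
\]
where $X_s\ge0$ and $\|\phi(X_s)\|_2\lesssim\sigma\delta$. Then $\E\|\Gamma_{tt}-\Gamma_{tt}'\|\lesssim\sigma^2\delta$, and, for every $i$,
\[
\Bigl\|\sum_s\|B_{ts}-B_{ts}'\|\,\|\xi_s\|\Bigr\|_2\lesssim\sigma\delta,\qquad\|((J-J')\xi)_i\|_2\lesssim\delta/\sigma.
\]
\end{lemma}

\begin{proof}
Convexity of $\phi$ and the bound $r\omega(r)\le2\phi(r)$ give
\[
\omega(r)r'\le\phi(r')-\phi(r)+r\omega(r)\le\phi(r)+\phi(r')\qquad(r,r'\ge0).
\]
Put $\varepsilon_i=\delta+\sum_{|j-i|\le1}\omega(X_j)$. Taking $r'=\|\xi_s\|$ and then $r'=\sigma$, and using \eqref{eq:sizes}, we get
\begin{equation}\label{eq:eps}
\|\varepsilon_i\xi_s\|_2\lesssim\sigma\delta,\qquad\|\varepsilon_i\|_2\lesssim\delta\qquad\text{for all }i,s.
\end{equation}
In block row $i$, the matrices $J-J'$ and $M-M'$ vanish outside columns $i-1,i,i+1$, and their blocks have norm $\lesssim\varepsilon_i/\sigma^2$. With \eqref{eq:eps}, this proves the last claim. Next,
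\[
\Gamma-\Gamma'=\Gamma'(M'-M)\Gamma,\qquad B-B'=\Gamma'\bigl[(M'-M)B+J-J'\bigr].
\]
By \eqref{eq:decay},
\[
\|\Gamma_{tt}-\Gamma_{tt}'\|\lesssim\sigma^2\sum_iq^{2(t-i)}\varepsilon_i,\qquad
\|B_{ts}-B_{ts}'\|\lesssim\sum_iq^{t-i+|i-s|}\varepsilon_i.
\]
Minkowski's inequality and \eqref{eq:eps} prove the other two claims.
\end{proof}

\begin{proof}[Proof of \Cref{thm:minimax}]
Let $N=\lceil\log(e/\delta)/\log(1/q)\rceil$, so that $q^N\le\delta$ and $N\lesssim\log(e/\delta)$. Let $\mathcal I=\{s\ge0:t-N<s\le t\}$. Fix $\Pd\in\Class$, and let $\Qd\in\Class$ be obtained from $\Pd$ by giving the stages in $\mathcal I$ their nominal laws.

\emph{Step 1: approximating the filter.} A noise sequence $\xi$ determines a state path $x$ through \eqref{eq:system}. Let $J[x],\Gamma[x],B[x]$ be the matrices of the pair $(H[x],\hat\Omega)$. Define two functions of $\xi$,
\[
\Lambda(\xi)=\sum_{s\in\mathcal I}B[x]_{ts}\,\xi_s,\qquad\Theta(\xi)=\Gamma[x]_{tt}.
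\]
By \eqref{eq:tube}, \eqref{eq:proj} and \eqref{eq:sizes}, \Cref{lem:perturb} applies to the pair of the filter and $(H[x],\hat\Omega)$, with $X_s=U_s$. By \eqref{eq:batch},
\[
e_t-\Lambda(\xi)=\sum_sB_{ts}\Delta_s+\sum_{s\notin\mathcal I}B_{ts}\xi_s+\sum_{s\in\mathcal I}(B_{ts}-B[x]_{ts})\xi_s.
\]
The first two sums are $O(\sigma\delta)$ in $L^2$ by \eqref{eq:sizes}, \eqref{eq:decay} and $q^N\le\delta$. The lemma bounds the third. Thus, under both $\Pd$ and $\Qd$,
\begin{equation}\label{eq:step1}
\|e_t-\Lambda(\xi)\|_2\lesssim\sigma\delta,\qquad\E\|\Sigma_t-\Theta(\xi)\|\lesssim\sigma^2\delta.
\end{equation}

\emph{Step 2: a nearby path with shifted Gaussian noise.} Work under $\Pd$, with the independent couplings \eqref{eq:coupling}. For $s\notin\mathcal I$, put $x_s'=x_s$ and $\xi_s'=\xi_s$. For $s\in\mathcal I$, put
\[
x_s'=x_s-d_s^w,\qquad\xi_s'=\zeta_s+(\varsigma_s,0),\qquad\varsigma_s=f_{s-1}(x_{s-1})-f_{s-1}(x_{s-1}'),
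\]
where $d_s^w$ is the first block of $d_s$. Then $x_s'-f_{s-1}(x_{s-1}')$ is the first block of $\xi_s'$ for every $s$, so $x'$ is the state path generated by $\xi'$. Moreover,
\[
\|x_s-x_s'\|\le\|d_s\|,\qquad\|\varsigma_s\|_2\le a\theta,\qquad\|\xi_s-\xi_s'\|_2\le(1+a)\theta.
\]
\Cref{lem:perturb} applies to $(H[x],\hat\Omega)$ and $(H[x'],\hat\Omega)$ with $X_s=\|d_s\|$, because $\|\phi(X_s)\|_2\le\ell\theta$. Together with \eqref{eq:decay}, it gives
\begin{equation}\label{eq:step2}
\|\Lambda(\xi)-\Lambda(\xi')\|_2\lesssim\sigma\delta,\qquad\E\|\Theta(\xi)-\Theta(\xi')\|\lesssim\sigma^2\delta.
\end{equation}

\emph{Step 3: change of measure.} Let $\Pd'$ be the law of $(\xi_0',\dots,\xi_t')$, and regard $\Qd$ as a law of $(\xi_0,\dots,\xi_t)$. These laws agree on the stages before $\mathcal I$. For $s\in\mathcal I$, both $\varsigma_s$ and $(\xi_j')_{j<s}$ are functions of $(\zeta_j,d_j)_{j<s}$. Given these pairs, $\xi_s'$ has law $\Gauss((\varsigma_s,0),\hat\Omega_s)$. The chain rule and convexity of relative entropy therefore give
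\begin{equation}\label{eq:KL}
\KL(\Pd'\|\Qd)\le\sum_{s\in\mathcal I}\frac{\E\|\varsigma_s\|^2}{2\us^2}\lesssim\frac{\theta^2}{\sigma^2}\log(e/\delta)\le\delta^2\log(e/\delta)\le1.
\end{equation}
We use the weighted Pinsker inequality of Bolley and Villani~\cite[Theorem~2.1]{bolley}. For any two probability measures $\Pd',\Qd$ and any measurable $\varphi\ge0$, it states that
\[
\int\varphi\,d|\Pd'-\Qd|\le\Bigl(\tfrac32+\log\E_\Qd e^{2\varphi}\Bigr)\Bigl(\sqrt{\KL(\Pd'\|\Qd)}+\tfrac12\KL(\Pd'\|\Qd)\Bigr).
\]
By \eqref{eq:decay}, $\|\Theta\|\lesssim\sigma^2$ and $\|\Lambda(\xi)\|^2\lesssim\sum_{s\in\mathcal I}(1-q)q^{t-s}\|\xi_s\|^2$. Under $\Qd$, the noises in this sum are nominal. By Jensen's inequality and \eqref{eq:expmoment}, there is a constant $c_1\lesssim1$ such that
\[
\varphi=\frac{\|\Lambda\|^2+\|\Theta\|}{c_1\sigma^2}\qquad\text{satisfies}\qquad\E_\Qd e^{2\varphi}\le2.
\]
With \eqref{eq:KL}, this yields
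\[
\|\E_{\Pd'}[\Lambda\Lambda^\top]-\E_\Qd[\Lambda\Lambda^\top]\|+\|\E_{\Pd'}\Theta-\E_\Qd\Theta\|\lesssim\sigma\theta\sqrt{\log(e/\delta)}.
\]
Combine this with \eqref{eq:step1}, \eqref{eq:step2} and the inequality $\|\E[XX^\top-X'X'^\top]\|\le\|X-X'\|_2(\|X\|_2+\|X'\|_2)$. We obtain
\begin{equation}\label{eq:step3}
\|\E_\Pd[e_te_t^\top]-\E_\Qd[e_te_t^\top]\|+\|\E_\Pd\Sigma_t-\E_\Qd\Sigma_t\|\lesssim\sigma^2\delta_*.
\end{equation}

\emph{Step 4: near-optimality under $\Qd$.} Under $\Qd$, the identities \eqref{eq:score} hold with $Z_j=(J[x]\xi)_j$, since block column $j\in\mathcal I$ of $H[x]$ meets only rows in $\mathcal I$. The matrix $\Gamma$ of the filter is a bounded function of $Y_t$, and $\bar x_t$ is a square-integrable function of $Y_t$. Hence $Z:=\sum_{j\in\mathcal I}\Gamma_{tj}Z_j$ satisfies
\begin{equation}\label{eq:Z}
\E_\Qd[Z\mid Y_t]=0,\qquad\E_\Qd[Ze_t^\top]=\E_\Qd\Gamma_{tt}=\E_\Qd\Sigma_t.
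\end{equation}
By \eqref{eq:batch},
\[
e_t-Z=\sum_sB_{ts}\Delta_s+\sum_{j\notin\mathcal I}\Gamma_{tj}(J\xi)_j+\sum_{j\in\mathcal I}\Gamma_{tj}\bigl((J-J[x])\xi\bigr)_j.
\]
Each sum is $O(\sigma\delta)$ in $L^2(\Qd)$. For the first, use \eqref{eq:decay} and \eqref{eq:sizes}. For the second, use \eqref{eq:decay}, $\|(J\xi)_j\|_2\lesssim1/\sigma$ and $q^N\le\delta$. For the third, use \eqref{eq:decay} and \Cref{lem:perturb}. It follows from \eqref{eq:Z} that
\begin{equation}\label{eq:step4}
\|\E_\Qd[e_te_t^\top]-\E_\Qd\Sigma_t\|\lesssim\sigma^2\delta,\qquad\E_\Qd\bigl\|\E_\Qd[e_t\mid Y_t]\bigr\|^2\lesssim\sigma^2\delta^2.
\end{equation}

\emph{Step 5: conclusion.} By \eqref{eq:step3} and \eqref{eq:step4}, $\|\E_\Pd[e_te_t^\top]-\E_\Pd\Sigma_t\|\lesssim\sigma^2\delta_*$. Since $\Sigma_t=\Gamma_{tt}\succeq\us^2(1+2a)^{-2}I$, this proves (i).

For (ii), use \eqref{eq:step3}, the orthogonality of the conditional mean and \eqref{eq:step4}:
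\begin{align*}
\E_\Pd\|e_t\|^2&\le\E_\Qd\|e_t\|^2+O(\sigma^2\delta_*)\\
&=\E_\Qd\bigl\|x_t-\E_\Qd[x_t\mid Y_t]\bigr\|^2+\E_\Qd\bigl\|\E_\Qd[e_t\mid Y_t]\bigr\|^2+O(\sigma^2\delta_*)\\
&\le\Risk_t+O(\sigma^2\delta_*).
\end{align*}
The last step uses $\Qd\in\Class$. By \Cref{lem:lower}, $\sigma^2\lesssim\Risk_t$. Taking the supremum over $\Pd$ gives the upper bound in (ii). The lower bound holds by the definition of $\Risk_t$.
\end{proof}

\section{Proof of \Cref{prop:example}}\label{app:example}

\begin{proof}
Suppose $\bar x_t^-=0$ and $A_{t-1}=0$, as is the case at $t=0$. Then $C_t=0$, and the objective in \eqref{eq:sdp} is $\Omega^{ww}-(\Omega^{wv})^2/\Omega^{vv}$. The nominal law is a product, so replacing a law by the product of its marginals does not increase its $W_2$-distance to the nominal law. The diagonal part of a feasible $\Omega$ is therefore feasible, and every maximizer has $\Omega^{wv}=0$. Hence $K_t=0$, $\bar x_t=\bar x_{t+1}^-=0$ and $A_t=0$. By induction, $e_t=x_t$ for all $t$.

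Since $h(x)\ge x-2$ for all $x$, we have $x_{j+1}-4\ge2(x_j-4)+w_j$. Thus, for $s\le t$,
\begin{equation}\label{eq:escape}
x_t-4\ge2^{t-s}\Bigl(x_s-4+\sum_{j=s}^{t-1}2^{s-j-1}w_j\Bigr).
\end{equation}
If the $w_j$ are nominal, then $\E[x_t\mid x_0]\ge2^t(x_0-4)$. Jensen's inequality gives $\E[x_t^2]\ge4^t\E[(x_0-4)_+^2]$, which proves (i).

For (ii), add to the nominal $x_0$ an independent jump of size $n>\max\{4,\theta\}$ with probability $\theta^2/n^2$. This law belongs to $\Class$, and $\E[(x_0-4)_+^2]\ge\theta^2(n-4)^2/n^2$ by Jensen's inequality. Let $n\to\infty$.

For (iii), keep $x_0$ and the $v_j$ nominal, and let $w_j=\zeta_j+6I_j$. Here the $\zeta_j$ are nominal process noises, the $I_j$ are Bernoulli with mean $\theta^2/36$, and all variables are independent. This law belongs to $\Class$. Condition on the first jump occurring at index $i<t$. By \eqref{eq:escape} with $s=i+1$,
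\[
x_t-4\ge2^{t-i-1}(2+X),\qquad X=2h(x_i)+\zeta_i+\sum_{j=i+1}^{t-1}2^{i-j}\zeta_j.
\]
On this event, $X$ is an odd function of the centered Gaussian variables, so $X\ge0$ with conditional probability at least $1/2$. In that case $x_t\ge6$. A jump occurs before time $t$ with probability at least $1-e^{-t\theta^2/36}$, which proves (iii).
\end{proof}

\end{document}
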